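# The Cost of Equalizing Misclassification Rates in High-dimensional Imbalanced Classification: Sharp Bounds for Multiple Data Splitting

Claude

*Autonomous unpublished manuscript*

## Abstract

In imbalanced classification, bias corrections and data splitting are used to bring the misclassification rates of the two classes together. We ask how much any method can achieve, for two $p$-variate normal classes with a common covariance matrix and sizes $n_2=o(n_1)$. Suppose that a classifier must be asymptotically as accurate as a given linear rule trained with $m$ fewer minority observations. Let $m\to\infty$, $m=o(n_2)$ and $\log p\ge 8n_2/(m+1)+4\log n_2$. We show that the smallest mean squared difference between its two rates, in the worst case over linear rules and parameters, is asymptotically $1/(2\pi e m)$. The lower bound covers all classifiers, even with a known covariance matrix and a sparse mean difference. A randomized vote over many data splits attains it, whereas a single split loses a factor $e$. We also obtain the exact constant when $m/n_2\to f\in[1/3,1)$. Finally, for a known majority distribution and an unrestricted minority mean, equalization is asymptotically free if $p=o(n_2^3)$. If $p/n_2^3\to\infty$, it can force random guessing where both rates could otherwise tend to zero.

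KEY WORDS: Bias correction, Data splitting, High-dimensionality, Imbalanced classification, Minimax lower bound.

## 1 INTRODUCTION

When features are numerous and one class is scarce, plug-in discriminant rules favour the larger class. Mojiri, Khalili and Zeinal Hamadani (2021) proved that the misclassification rates (MCRs) of linear discriminant analysis (LDA) can tend to zero in the majority class and to one in the minority class. To reduce the difference between the two MCRs, they proposed Msplit-HR, a bias-corrected hard-thresholding rule averaged over repeated half-splits of the training data. Their simulations show a clear gain from using many splits. Their optimality theorem for independent features, however, also holds for the uncorrected rule. It therefore leaves open how small the difference can be made, whether any data must be given up for this purpose, and how much repeated splitting can gain.

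Several corrections are available for particular classifiers. Huang et al. (2010) and Bak and Jensen (2016) treated independence rules, and Wang and Jiang (2018) and Zhang et al. (2026) treated other versions of the LDA. For the related Neyman–Pearson problem, Wang et al. (2024) avoided splitting when the dimension is below the sample size, and Huang (2026) corrected thresholds by repeated half-splits. The lower bounds of Cai and Zhang (2019) concern the excess average MCR. Those of Zeng et al. (2024), Hou and Zhang (2024) and Ma et al. (2026) concern fairness between protected groups. Blum et al. (1999) showed that cross-validation improves on a single hold-out estimate of the error of a randomized vote, and Soloff et al. (2024) bounded the instability of subsample averages. We know of no earlier lower bound showing that data splitting is an optimal way to equalize the MCRs.

In this paper, we measure the cost of equalization in minority observations. A classifier may use all the data in any way, but it must be asymptotically as accurate as a given linear rule based on $n_2-m$ minority observations. Let $m\to\infty$ and $m/n_2\to f$, and let $p$ satisfy condition (4.1) below. We show that the minimax mean squared difference between the MCRs is asymptotic to

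$$
\frac1{2\pi e m}\quad(f=0),\qquad \frac{1-f}{\pi n_2}\quad\left(\tfrac13\le f\le\tfrac12\right),\qquad \frac1{2\pi n_2}\quad\left(\tfrac12\le f<1\right).
$$

Multiple splitting attains each of these values. For $0<f<1/3$, our upper and lower bounds differ by a factor of at most $4e/9<1.21$. We also locate the dimension at which equalization ceases to be free.

The proofs use several known ideas. Sparse mixture priors for classification appear in Ingster et al. (2009) and Jin (2009), and the former also exploit the test point as an additional observation. We use the decomposition of Hoeffding (1948) and the integration by parts behind the van Trees inequality (Gill and Levit, 1995). Theorem 2.1 uses random coding and soft covering (Han and Verdú, 1993), a simple form of sample amplification (Axelrod et al., 2020), and mixing with constant classifiers (Hardt et al., 2016).

Section 2 describes the setting and the effect of the dimension. Section 3 analyzes a multiple splitting rule, and Section 4 gives the matching lower bounds. Section 5 concludes. Lemmas and proofs are in Appendices A–C.

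**Notation:** The standard normal density and distribution function are $\varphi$ and $\Phi$. For a vector $a$, $\|a\|$ is its Euclidean norm, $\|a\|_0$ is its number of nonzero entries, and $\|a\|_\Sigma^2=a^\top\Sigma a$. We write $a_n\lesssim b_n$ for $a_n=O(b_n)$, and $a_n\asymp b_n$ if the reverse also holds. Limits are taken as $n_2\to\infty$ with $n_2=o(n_1)$. Dimensions, parameter sets and classifiers may depend on the sample sizes.

## 2 EQUALIZATION OF THE MCRs

### 2.1 Overview

Let $X\mid Y=k\sim N_p(\mu_k,\Sigma)$, $k=1,2$, with $\Sigma$ positive definite. Put $\theta=(\mu_1,\mu_2,\Sigma)$ and $\mu_d=\mu_2-\mu_1$. The training data $\mathcal D$ consist of $n_k$ independent observations from Class $k$, together with any random numbers used in training.

A classifier is a measurable function $\mathcal T(x;\mathcal D)\in[0,1]$, the probability of assigning $x$ to Class 2. Its conditional MCRs are

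$$
\Pi_1=E\{\mathcal T(X;\mathcal D)\mid Y=1,\mathcal D\},\qquad \Pi_2=1-E\{\mathcal T(X;\mathcal D)\mid Y=2,\mathcal D\}.
$$

We write $\bar\Pi=(\Pi_1+\Pi_2)/2$ and call $G=\Pi_1-\Pi_2$ the *gap*. A superscript names the classifier when necessary.

**Definition 1.** A classifier is

(i) *asymptotically equalized* on a set $\Theta$ if $\sup_{\theta\in\Theta}E_\theta G^2\to0$;

(ii) *asymptotically-strong worst* along a sequence of parameters if $\Pi_1$ and $\Pi_2$ both tend to $1/2$ in probability.

Part (ii) is from Mojiri et al. (2021). A coin toss has gap zero, so the question is whether a small gap is compatible with accuracy.

### 2.2 Impact of the dimension

We first take the majority distribution as known, which is the idealized limit of a very large majority class.

**Theorem 2.1.** *Let $\Theta=\{(0,\mu,I):\mu\in\mathbb R^p\}$.*

*(a) If $p=o(n_2^3)$, then for every classifier $\mathcal T$ there is a classifier $\mathcal T^*$, asymptotically equalized on $\Theta$, such that*

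$$
\sup_{\theta\in\Theta}E_\theta\left(\max_k\Pi_k^{\mathcal T^*}-\max_k\Pi_k^{\mathcal T}\right)\le o(1).
$$

*(b) If $p/n_2^3\to\infty$, there are finite sets $\mathcal C_n\subset\Theta$ and a classifier with $\max_{\theta\in\mathcal C_n}E_\theta(\Pi_1+\Pi_2)\to0$. Yet every classifier that is asymptotically equalized on $\Theta$ is asymptotically-strong worst along some sequence $\theta_n\in\mathcal C_n$.*

In part (b) the good classifier is nonlinear, and equalization is required for every mean vector. The next example needs neither feature, but requires $\log p$ to be at least of order $n_2$.

**Theorem 2.2.** *Suppose that $\log p\ge c_1n_2$ for a constant $c_1>0$, and fix $0<u_1<u_2$. Put $d=\min(1,\sqrt{c_1}/3)$, $s_n=d^{-1}\sqrt p\,e^{-n_2d^2/2}$ and*

$$
\mathcal M=\{(0,\mu,I):\mu\in\{0,d\}^p,\ u_1s_n\le\|\mu\|_0\le u_2s_n\}.
$$

*(a) There is a linear classifier with $\max_k\Pi_k\le\Phi(-u_1/2)+o_p(1)$, uniformly on $\mathcal M$.*

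*(b) Every classifier that is asymptotically equalized on $\mathcal M$ is asymptotically-strong worst along some sequence in $\mathcal M$.*

The bound in (a) can be any small positive constant, and the ratio $u_2/u_1$ can be arbitrarily close to one. Even then, no correction can remove the gap and remain better than guessing throughout $\mathcal M$.

**Remark 2.1.** The examples in this paper have many weak features, which cannot be selected consistently. They lie outside the conditions of Theorem 3.1(b) of Mojiri et al. (2021), under which no correction is needed asymptotically.

## 3 PROPOSED METHOD: VOTING OVER MULTIPLE SPLITS

Put $m_1=\lceil\sqrt{n_1n_2}\rceil$, so that $n_2=o(m_1)$ and $m_1=o(n_1)$. Let $1\le m<n_2$. A *direction rule* $w$ maps $n_1-m_1$ majority observations and $n_2-m$ minority observations to an almost surely nonzero vector, without regard to the order of the minority observations. The coefficient vector of a hard-thresholding rule or of a sparse LDA is an example, with any fixed vector substituted for zero.

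If the midpoint $(\mu_1+\mu_2)/2$ were known, the hyperplane through it with normal $w$ would have both MCRs equal to

$$
\Pi^w=\Phi(-\xi/2),\qquad \xi=w^\top\mu_d/\|w\|_\Sigma. \tag{3.1}
$$

The following procedure estimates the midpoint from observations not used for $w$.

**Algorithm 1.** Input: $w$, $m$, a number of splits $\mathcal L$, and a new point $x^*$.

1. Set aside $m_1$ majority observations, and let $\tilde\mu_1$ be their mean.
2. For $\ell=1,\ldots,\mathcal L$, independently choose a uniformly random set of $m$ minority observations, and let $\tilde\mu_{2,\ell}$ be their mean. Compute $w_\ell$ from the remaining majority and minority observations.
3. Assign $x^*$ to Class 2 with probability
$$
\frac1{\mathcal L}\sum_{\ell=1}^{\mathcal L}\mathbf 1\left\{w_\ell^\top\left(x^*-\frac{\tilde\mu_1+\tilde\mu_{2,\ell}}2\right)>0\right\}.
$$

This differs from Msplit-HR in two ways. The held-out data determine only the intercept, and decisions are averaged instead of discriminant functions. The gain from averaging is governed by

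$$
C_{N,m}=\max_{1\le k\le N-m+1}\frac{m\binom{N-m}{k-1}}{\binom Nk},\qquad
\overline C(f)=\max_{k\ge1}kf(1-f)^{k-1}\quad(f>0),
$$

where $k$ is an integer, and we set $\overline C(0)=1/e$. The first ratio is the probability that a random set of $k$ out of $N$ observations contains exactly one of the $m$ held-out observations.

**Proposition 3.1.** *Let $X_1,\ldots,X_N$ be independent and identically distributed, and let $r=N-m$ with $m\ge1$. Let $h(x;x_1,\ldots,x_r)$ be square integrable, symmetric in its last $r$ arguments, and of mean zero in $x$ when these are fixed. Then*

$$
U=\binom Nr^{-1}\sum_{|S|=r}\frac1m\sum_{i\notin S}h(X_i;X_S)
\quad\text{satisfies}\quad EU^2\le\frac{C_{N,m}}m\,Eh^2.
$$

*If $m\to\infty$ and $m/N\to f<1$, then $\limsup C_{N,m}\le\overline C(f)$.*

**Theorem 3.1.** *Let $v=1/m+1/m_1$. For every $p$, $\theta$, $w$ and $\mathcal L$, Algorithm 1 satisfies*

*(a) $EG=0$ and $|E(\bar\Pi-\Pi^w)|\le v/32$;*

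*(b)*
$$
\left(2\pi EG^2\right)^{1/2}\le\frac1{\sqrt m}\left(C_{n_2,m}+\frac{1-C_{n_2,m}}{\mathcal L}\right)^{1/2}+\frac1{\sqrt{m_1}}+\frac{v^{3/2}}6.
$$

The theorem needs no sparsity, no knowledge of $\Sigma$, and no stability of $w$. For a single split and $\mu_d=0$, its proof gives $EG^2\sim1/(2\pi m)$ as $m\to\infty$. When also $m=o(n_2)$, many splits reduce this worst-case value by at least the factor $e$.

## 4 LOWER BOUNDS FOR ALL CLASSIFIERS

### 4.1 The minimax gap

Let

$$
\Theta_0=\{(0,\mu,I):\|\mu\|_0\le p^{3/4}\},
$$

and let $\Theta$ be any parameter set containing $\Theta_0$. Fix tolerances $\eta_n\to0$ with $\eta_n\ge1/m$. We say that a classifier *matches* $w$ on $\Theta$ if

$$
\sup_{\theta\in\Theta}E_\theta(\bar\Pi-\Pi^w)\le\eta_n.
$$

The classifier may use all the data. It need not be linear, split the sample, or use $w$. Define

$$
\mathcal G_n(m)=\sup_w\ \inf_{\mathcal T\text{ matching }w\text{ on }\Theta}\ \sup_{\theta\in\Theta}E_\theta(G^{\mathcal T})^2.
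$$

We now state the main result.

**Theorem 4.1.** *Suppose that*

$$
m\to\infty,\qquad m/n_2\to f\in[0,1),\qquad \log p\ge\frac{8n_2}{m+1}+4\log n_2. \tag{4.1}
$$

*Then*

$$
\max\{e^{-1},\,2f(1-f),\,f\}\le\liminf 2\pi m\,\mathcal G_n(m)\le\limsup 2\pi m\,\mathcal G_n(m)\le\overline C(f).
$$

*In particular,*

$$
2\pi m\,\mathcal G_n(m)\longrightarrow
\begin{cases}
1/e,&f=0,\\
2f(1-f),&1/3\le f\le1/2,\\
f,&1/2\le f<1,
\end{cases}
$$

*and Algorithm 1 with $\mathcal L\to\infty$ attains these limits. For $0<f<1/3$, all limit points lie in $[1/e,4/9]$.*

Thus, in the regime $f=0$, a root mean squared gap $\varepsilon$ costs $(1+o(1))/(2\pi e\varepsilon^2)$ minority observations in the worst case. No analytic or leave-one-out correction can lower this cost. The dimension condition in (4.1) is compatible with $\log p=o(n_2)$. For $f>0$, it only asks that $p$ exceed a constant multiple of $n_2^4$.

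**Remark 4.1.** The theorem singles out the half-split. For every $f\in[1/2,1)$, the minimax value is asymptotic to $1/(2\pi n_2)$, as though the direction were fixed and the whole minority sample were used for the intercept. For $f<1/2$, it is strictly larger. Also, by Theorem 3.1, Algorithm 1 with $\mathcal L=30$ is asymptotically within $6\%$ of the minimax value in all three cases above. This is the number of splits that Mojiri et al. (2021) chose by simulation for their own rule.

**Remark 4.2.** The lower bound uses a prior with an unknown proportion of active features. When the majority distribution is known, $\Pi_1$ is a statistic, so an equalized classifier supplies an estimate of its own minority MCR. If the classifier is accurate, that MCR must vary with the unknown proportion. For $f>0$, the resulting constant is

$$
\frac{ft\,M'((1-f)t)}{M(t)-1},\qquad M(t)=e^t\ \text{or}\ \cosh t.
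$$

Expanding $M$ in a power series shows that this is a weighted average of the numbers $kf(1-f)^{k-1}$. Their maximum is the upper bound, which explains why the two bounds can meet.

### 4.2 A prescribed level of accuracy

The exact constants above are approached at MCRs close to $1/2$. The order $1/m$ persists at every level of accuracy.

**Theorem 4.2.** *Assume (4.1), and fix $0<u_1<u_2$. There are sets $\mathcal M\subset\Theta_0$, a direction rule $w$, and a constant $c_2=c_2(u_1,u_2)>0$ such that*

*(a) $\Phi(-u_2/2)-o_p(1)\le\Pi^w\le\Phi(-u_1/2)+o_p(1)$, uniformly on $\mathcal M$;*

*(b) every classifier matching $w$ on $\mathcal M$ satisfies $\liminf m\sup_{\theta\in\mathcal M}E_\theta G^2\ge c_2$.*

## 5 CONCLUSION

We have studied how far the difference between the two MCRs can be reduced for imbalanced normal classes. With a known majority distribution and an unrestricted minority mean, equalization ceases to be free around $p=n_2^3$. Under (4.1), voting over many splits gives the optimal order of the gap for a given sacrifice of minority observations. It also gives the optimal constant when the held-out fraction tends to zero or has a limit in $[1/3,1)$.

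Several questions remain. We have not determined the constant for $0<f<1/3$, or the weakest dimension condition under which Theorem 4.1 holds. The results are worst-case statements, and a particular direction rule may admit a cheaper correction. The lower bounds apply to Msplit-HR as to every classifier, but we do not claim that Msplit-HR attains them. It would be useful to know whether a non-randomized linear classifier can do so.

## APPENDIX A: TECHNICAL LEMMAS

Here $\mu_1=0$, $\Sigma=I$ and $\mu=\mu_2$. Hence $\Pi_1$ is a function of $\mathcal D$ alone, and the distribution of the majority sample does not depend on $\mu$.

Let $\omega$ be either the constant $1$ or a uniform random sign. Put $M(t)=e^t$ in the first case and $M(t)=\cosh t$ in the second. For $d=d_n\in(0,1]$ and $0\le m<n_2$, let $t=n_2d^2$ and $t_0=(n_2-m)d^2$.

**Technical Conditions:**

(A1) $\liminf t_0>0$ and $t-t_0=O(1)$.

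(A2) $p\ge n_2^3e^{8t}$ for all large $n_2$.

Both are assumed throughout this appendix. Define

$$
s_n=\frac{\sqrt p}{d\sqrt{M'(t_0)}},\qquad \alpha_n=\frac{s_n}p,\qquad \mathcal I_n=\frac{M(t)-1}{d^2M'(t_0)}.
$$

By (A1), $M(t)\asymp M'(t_0)\asymp e^t$ and $d^{-2}=O(n_2)$. With (A2), this gives

$$
n_2^{3/2}e^{7t/2}\lesssim s_n\lesssim\sqrt{n_2p}\,e^{-t/2},\qquad \alpha_ne^{4t}=O(1/n_2). \tag{A.1}
$$

Fix $0<u_1<a<b<u_2$. Let $\mathcal M$ consist of the parameters for which $u_1\le\|\mu\|_0/s_n\le u_2$ and every nonzero $\mu_j/d$ is a possible value of $\omega$. Since $s_n=O(p^{2/3})$, eventually $\mathcal M\subset\Theta_0$.

Let $P_u$ be the joint law of $(\mu,\mathcal D)$ when the $\mu_j$ are independent, each distributed as $d\omega$ with probability $u\alpha_n$ and equal to zero otherwise. Write $E_u$ for the corresponding expectation.

Let $z_j$ be the sum of the $n_2$ minority values of feature $j$, divided by $\sqrt{n_2}$. Define $\tilde z_j$ in the same way from $n_2-m$ observations. Put

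$$
\lambda_j=E_\omega\, e^{\sqrt t\,\omega z_j-t/2},\qquad
w_j=E_\omega\left(\omega e^{\sqrt{t_0}\,\omega\tilde z_j-t_0/2}\right). \tag{A.2}
$$

The vector $w$ is the direction rule used in our examples. Normal integration and Jensen's inequality give the following moments.

- If $\mu_j=0$, then $E\lambda_j=1$, $E\lambda_j^2=M(t)$ and $Ew_j^2=M'(t_0)$. The fourth moments of $\lambda_j$ and $w_j$ are at most $e^{6t}$.
- If $\mu_j\ne0$, then $E(w_j\mu_j)=dM'(t_0)$. The second moments of $\lambda_j$ and $w_j$ are at most $e^{3t}$, and their fourth moments are at most $e^{10t}$.

Finally, put $\psi(u)=1-2\Phi(-u/2)$, so that $\psi'(u)=\varphi(u/2)$.

**Lemma A.1.** *(a) Uniformly on $\mathcal M$, $w^\top\mu/\|w\|=\|\mu\|_0/s_n+o_p(1)$.*

*(b) Uniformly in $u\in[a,b]$, $P_u(\theta\notin\mathcal M)=o(1/n_2)$ and $1-2E_u\Pi^w\to\psi(u)$.*

**Proof.** (a) Let $s=\|\mu\|_0$. The sum $w^\top\mu$ has mean $sdM'(t_0)$ and variance at most $sd^2e^{3t}$. The ratio of its variance to its squared mean is $O(e^t/s_n)=o(1)$.

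The sum $\|w\|^2$ has mean $pM'(t_0)\{1+O(\alpha_ne^{2t})\}$ and variance at most $pe^{6t}+se^{10t}=O(pe^{6t})$. The corresponding ratio is $O(e^{4t}/p)=o(1)$. Chebyshev's inequality now gives $w^\top\mu/\|w\|=(s/s_n)\{1+o_p(1)\}$.

(b) Under $P_u$, $\|\mu\|_0/s_n$ has mean $u$ and variance at most $b/s_n=O(n_2^{-3/2})$. Apply Chebyshev's inequality and part (a). ∎

For an arbitrary classifier, define the random function

$$
g(u)=E_u(1-\Pi_1-\Pi_2\mid\mathcal D).
$$

Then $|g(u)|\le1$ on $[0,b]$, and

$$
F(u):=E_u(G\mid\mathcal D)=g(u)+2\Pi_1-1. \tag{A.3}
$$

Let $\mathcal E$ be the following event, which depends only on $\mathcal D$:

$$
\alpha_n\max_j(1+\lambda_j)\le n_2^{-1/8},\qquad
\left|\frac{\sum_j\lambda_j^2}{pM(t)}-1\right|\le n_2^{-1/8}.
$$

**Lemma A.2.** *(a) $P_u(\mathcal E)\to1$, uniformly in $u\in[a,b]$.*

*(b) Fix $R>0$. For large $n_2$, on $\mathcal E$, the function $g$ extends holomorphically to the disc $|u|<R$, where it satisfies*

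$$
g(0)=0,\qquad |g(u)|\le\exp\{8R^2M(t)/M'(t_0)\}.
$$

*(c) Suppose that $\omega\equiv1$, $d\to0$ and $t-t_0\to c$. Then $g(u)\le\psi(e^{c/2}u)+o(1)$, uniformly over $u\in[0,b]$ and over data in $\mathcal E$.*

**Proof.** (a) By (A.1), $E_u\lambda_j^2=M(t)\{1+O(1/n_2)\}$ and $E_u\lambda_j^4=O(e^{6t})$. A union bound shows that the first requirement of $\mathcal E$ fails with probability

$$
O(n_2^{1/2}p\alpha_n^4e^{6t})=O(n_2^{5/2}e^{4t}/p)=o(1).
$$

By Chebyshev's inequality, the second fails with probability $O(n_2^{1/4}e^{4t}/p)=o(1)$.

(b) Given $\mathcal D$, the $\mu_j$ are independent, and $\mu_j$ is nonzero with probability

$$
q_j(u)=\frac{u\alpha_n\lambda_j}{1+u\alpha_n(\lambda_j-1)}.
$$

The conditional distribution of its sign does not depend on $u$. Hence neither does

$$
v_j(x)=E\left(e^{\mu_jx-d^2/2}\mid\mathcal D,\ \mu_j\ne0\right)-1.
$$

Under $N(0,1)$, this function has mean zero and second moment at most $e^{d^2}-1\le2d^2$.

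Write $\gamma=N_p(0,I)$. The predictive density of a new minority observation with respect to $\gamma$ is $L_u(x)=\prod_j\{1+q_j(u)v_j(x_j)\}$, and

$$
g(u)=\int\mathcal T(x;\mathcal D)\{L_u(x)-1\}\,d\gamma(x). \tag{A.4}
$$

This is a polynomial in the $q_j(u)$ and vanishes at $u=0$. On $\mathcal E$, for complex $|u|<R$ and large $n_2$, the denominators of the $q_j$ have modulus at least $1/2$. Thus $g$ is holomorphic there. Since $\int L_u\,d\gamma=1$,

$$
|g(u)|^2\le\int|L_u|^2d\gamma\le\exp\Big(8R^2d^2\alpha_n^2\sum_j\lambda_j^2\Big)\le\exp\{16R^2M(t)/M'(t_0)\},
$$

where we used $pd^2\alpha_n^2=1/M'(t_0)$.

(c) Let $q=(q_j(u))_{j\le p}$. On $\mathcal E$, $d^2\|q\|^2=e^cu^2+o(1)$ uniformly. Let $\tilde L$ be the density of $N_p(dq,I)$ with respect to $\gamma$. Then

$$
\int L_u^2\,d\gamma=\prod_j\{1+q_j^2(e^{d^2}-1)\},\qquad
\int L_u\tilde L\,d\gamma=\prod_j\{1+q_j(e^{q_jd^2}-1)\},
$$

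and $\int\tilde L^2d\gamma=e^{d^2\|q\|^2}$. Since $d\to0$ and $0\le q_j\le1$, all three integrals equal $e^{d^2\|q\|^2}+o(1)$. Therefore $L_u-\tilde L\to0$ in $L^2(\gamma)$. The total variation distance between $N_p(dq,I)$ and $\gamma$ is $\psi(d\|q\|)$, so (A.4) gives the result. ∎

Let $E_\rho$ denote expectation when $u$ is also random, with density

$$
\rho(u)=\frac2{b-a}\sin^2\frac{\pi(u-a)}{b-a},\qquad a\le u\le b.
$$

**Lemma A.3.** *(a) Uniformly in $u\in[a,b]$, the Fisher information $J(u)$ in $\mathcal D$ is at most $(1+o(1))\mathcal I_n$. If $\Lambda_u$ denotes the likelihood of $\mathcal D$, then*

$$
E_u(\Lambda_a/\Lambda_u)^2\le\exp\{(b-a)^2J(u)\}.
$$

*(b) For every classifier,*

$$
\sup_{\theta\in\mathcal M}E_\theta G^2\ge\frac{\left[E_\rho\{\mathbf 1_{\mathcal E}\,g'(u)\}\right]^2}{(1+o(1))\mathcal I_n+4\pi^2/(b-a)^2}-o(1/n_2).
$$

**Proof.** (a) Relative to $\mu=0$, the likelihood is $\Lambda_u=\prod_j\{1+u\alpha_n(\lambda_j-1)\}$. Hence

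$$
J(u)=p\alpha_n^2\,E_0\frac{(\lambda_1-1)^2}{1+u\alpha_n(\lambda_1-1)}\le\frac{\mathcal I_n}{1-b\alpha_n}.
$$

Each factor is linear in $u$, so $E_u(\Lambda_a/\Lambda_u)^2=\{1+(u-a)^2J(u)/p\}^p$.

(b) By (A.3), $F'=g'$. Integrate by parts in $u$ with $\mathcal D$ fixed, using $\rho(a)=\rho(b)=0$. This gives

$$
E_\rho\{\mathbf 1_{\mathcal E}\,g'(u)\}=-E_\rho\left[\mathbf 1_{\mathcal E}F(u)\,\partial_u\log\{\rho(u)\Lambda_u\}\right].
$$

The last factor has second moment $E_\rho J(u)+4\pi^2/(b-a)^2$. By Jensen's inequality and Lemma A.1(b),

$$
E_\rho F(u)^2\le E_\rho G^2\le\sup_{\theta\in\mathcal M}E_\theta G^2+o(1/n_2).
$$

The Cauchy–Schwarz inequality completes the proof. ∎

## APPENDIX B: PROOFS OF THE MAIN RESULTS

**Proof of Theorem 2.1.** Write $N=n_2$.

**(a)** Put $r^2=1+\sqrt{p/N}=o(N)$, and choose integers $m\to\infty$ with $m^2r=o(\sqrt N)$. Hold out $m$ minority observations. The normalized sum of the others is $\tilde z=\sqrt{N-m}\,\mu+Z$, where $Z\sim N_p(0,I)$. We construct two classifiers from it.

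First, form an artificial sample of size $N$ with mean $\tilde z/\sqrt N$ and independently simulated normal residuals. It is a random sample from $N_p(\sqrt{1-m/N}\,\mu,I)$. Its law is within total variation distance $m\|\mu\|/\sqrt N$ of that of a true minority sample. Let $\mathcal T_1$ be $\mathcal T$ trained on it. Uniformly over $\|\mu\|\le mr$,

$$
E\max_k\Pi_k^{\mathcal T_1}\le E\max_k\Pi_k^{\mathcal T}+o(1).
$$

Second, let $\mathcal T_2=\mathbf 1\{\tilde z^\top x/\|\tilde z\|>m/8\}$, and suppose that $\|\mu\|>mr$. With probability tending to one uniformly, $|Z^\top\mu|\le m\|\mu\|$ and $\|Z\|\le m\sqrt p$. For large $N$, these imply

$$
\tilde z^\top\mu\ge\sqrt N\|\mu\|^2/2,\qquad \|\tilde z\|\le2\sqrt N\|\mu\|^2/m.
$$

Both MCRs of $\mathcal T_2$ are then at most $\Phi(-m/8)$.

For each classifier, $\Pi_1$ is known exactly and $\Pi_2$ can be estimated on the held-out observations. The larger of the two absolute estimation errors, say $\zeta$, satisfies $E\zeta^2\le1/(2m)$. Select the classifier with the smaller estimated maximum MCR. Mix it with a constant classifier so that its two estimated MCRs become equal; this does not increase their maximum. The resulting classifier $\mathcal T^*$ satisfies

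$$
|G|\le\zeta,\qquad \max_k\Pi_k^{\mathcal T^*}\le\min_{i=1,2}\max_k\Pi_k^{\mathcal T_i}+2\zeta,
$$

which proves (a).

**(b)** Choose $B$ with $N=o(B)$ and $B=o(\sqrt{p/N})$. Let $\sigma^2=B/p$ and $Q=N_p(0,\sigma^2I)$. Write $P_Q$ for the law of $\mathcal D$ when $\mu\sim Q$.

Under this prior, the predictive distribution of a new minority observation is $N_p(\hat\mu,(1+\tau)I)$, where $\tau\le\sigma^2$ and $E\|\hat\mu\|^2\le NB^2/p$. Its expected Kullback–Leibler divergence from $N_p(0,I)$ is at most $NB^2/(2p)+B^2/(4p)\to0$. Write $q(\cdot\mid\mathcal D)$ for its density, and $p_c$ for the density of observations with mean $c$. By Pinsker's inequality,

$$
E\int|q(x\mid\mathcal D)-p_0(x)|\,dx\to0. \tag{B.1}
$$

For a sample $y$ of size $k$, put

$$
i_k(c;y)=\log\frac{p_c(y)}{\int p_{c'}(y)\,Q(dc')}.
$$

If $c\sim Q$ and $y\sim p_c$, this variable has mean $I_k=(p/2)\log(1+k\sigma^2)$ and variance $pk\sigma^2/(1+k\sigma^2)\le kB$. Consequently,

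$$
i_k=I_k+o_p(B)\quad(k=N,N+1),\qquad I_{N+1}-I_N\sim B/2. \tag{B.2}
$$

Draw $K=\lceil e^{I_N+B/8}\rceil$ independent vectors $c_1,\ldots,c_K$ from $Q$, and let $\mu$ be one of them, chosen uniformly. Let $y$ be the minority sample. Assign $x^*$ to Class 2 if

$$
\max_{l\le K}i_{N+1}(c_l;y,x^*)>I_N+B/4.
$$

If $x^*$ comes from Class 2, the true vector passes this threshold with probability tending to one, by (B.2).

Suppose that $x^*$ comes from Class 1. The other vectors are independent of $(y,x^*)$, and $\int e^{i_{N+1}(c;y,x^*)}Q(dc)=1$. The probability that any of them passes is therefore at most $Ke^{-I_N-B/4}\to0$. For the true vector,

$$
i_{N+1}(\mu;y,x^*)=i_N(\mu;y)+\log\frac{p_\mu(x^*)}{p_0(x^*)}-\log\frac{q(x^*\mid\mathcal D)}{p_0(x^*)}\le I_N+o_p(B),
$$

by (B.2), Markov's inequality and (B.1). Thus both MCRs tend to zero on average over the construction.

Let $P_{\mathcal C}$ be the law of $\mathcal D$ given $c_1,\ldots,c_K$. Its density with respect to $P_Q$ is $K^{-1}\sum_le^{i_N(c_l;y)}$. Split each term according to whether $i_N\le I_N+B/16$. Bounding the truncated sum by its variance and the remainder by its mean gives

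$$
E\|P_{\mathcal C}-P_Q\|_1\le\left(e^{I_N+B/16}/K\right)^{1/2}+2\Pr\{i_N(\mu;y)>I_N+B/16\}\to0.
$$

Fix vectors for which both this distance and the average error tend to zero. By Markov's inequality, removing a vanishing fraction of them, without changing the classifier, leaves a set $\mathcal C_n$ on which the error tends to zero uniformly. The mixture over $\mathcal C_n$ is still within $o(1)$ of $P_Q$.

Finally, let $\mathcal T$ be asymptotically equalized on $\Theta$. Under the prior $Q$, (B.1) gives $E(G\mid\mathcal D)=2\Pi_1-1+o_p(1)$. Hence the statistic $\Pi_1$ tends to $1/2$ under $P_Q$, and therefore under the mixture over $\mathcal C_n$. Equalization gives the same limit for $\Pi_2$. The average of $E_\theta\sum_k|\Pi_k-1/2|$ over $\mathcal C_n$ thus tends to zero, and so does its minimum. ∎

**Proof of Theorem 2.2.** Apply Appendix A with $\omega\equiv1$ and $m=0$. Condition (A1) is immediate, and (A2) holds because $8t\le8c_1n_2/9$. The two definitions of $\mathcal M$ agree, and $\mathcal I_n\le d^{-2}$ is bounded.

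**(a)** With $w$ from (A.2), use $\mathbf 1\{w^\top x/\|w\|>u_1/2\}$. Its MCRs are $\Phi(-u_1/2)$ and $\Phi(u_1/2-w^\top\mu/\|w\|)$. Lemma A.1(a) gives the claim.

**(b)** By equalization, (A.3) and Lemma A.1(b), $E_uF(u)^2\to0$ uniformly on $[a,b]$. Lemma A.3(a) and the Cauchy–Schwarz inequality give $E_a|F(u)|\to0$ uniformly. Therefore $\int_a^b|F(u)|\,du\to0$ in $P_a$-probability.

On $\mathcal E$, Lemma A.2(b) shows that $F$ is holomorphic on $|u|<2b$ and bounded there by a constant. If a sequence of such functions has integrals $\int_a^b|F|$ tending to zero, then its values at zero also tend to zero. Indeed, by Montel's theorem every subsequence has a further subsequence converging locally uniformly. The limit vanishes on $[a,b]$, and hence identically.

It follows that $F(0)=2\Pi_1-1\to0$ in $P_a$-probability. Since $G\to0$ as well, $E_a\sum_k|\Pi_k-1/2|\to0$. The prior mass of $\mathcal M$ tends to one, so the required sequence exists. ∎

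**Proof of Theorem 3.1.** For split $\ell$, define $\xi_\ell$ by (3.1), and put

$$
\varepsilon_{1\ell}=\frac{w_\ell^\top(\tilde\mu_1-\mu_1)}{\|w_\ell\|_\Sigma},\qquad
\varepsilon_{2\ell}=\frac{w_\ell^\top(\tilde\mu_{2,\ell}-\mu_2)}{\|w_\ell\|_\Sigma},\qquad
\varepsilon_\ell=\varepsilon_{1\ell}+\varepsilon_{2\ell}.
$$

Given $w_\ell$, the first two variables are independent centred normals with variances $1/m_1$ and $1/m$. The MCRs of Algorithm 1 are the averages over $\ell$ of

$$
\Pi_{1\ell}=\Phi\{-(\xi_\ell+\varepsilon_\ell)/2\},\qquad \Pi_{2\ell}=\Phi\{-(\xi_\ell-\varepsilon_\ell)/2\}.
$$

**(a)** Symmetry of $\varepsilon_\ell$ gives $EG=0$. Since $\sup|\varphi'|<1/4$, Taylor's theorem gives

$$
\left|(\Pi_{1\ell}+\Pi_{2\ell})/2-\Phi(-\xi_\ell/2)\right|\le\varepsilon_\ell^2/32.
$$

Now take expectations.

**(b)** Since $\sup|\varphi''|=\varphi(0)$,

$$
\Pi_{2\ell}-\Pi_{1\ell}=\varphi(\xi_\ell/2)\varepsilon_\ell+R_\ell,\qquad |R_\ell|\le\varphi(0)|\varepsilon_\ell|^3/24.
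$$

The $L^2$ norm of $R_\ell$ is at most $\varphi(0)\sqrt{15}\,v^{3/2}/24\le\varphi(0)v^{3/2}/6$. That of $\varphi(\xi_\ell/2)\varepsilon_{1\ell}$ is at most $\varphi(0)/\sqrt{m_1}$.

It remains to treat $V_\ell=\varphi(\xi_\ell/2)\varepsilon_{2\ell}$. Given the observations, these variables are independent and identically distributed. Their conditional mean is the statistic $U$ of Proposition 3.1, with

$$
h(x;X_S)=\varphi(\xi_S/2)\,w_S^\top(x-\mu_2)/\|w_S\|_\Sigma,
$$

where $w_S$ and $\xi_S$ correspond to the minority training set $S$. Conditionally on the majority sample, $h$ satisfies the assumptions of the proposition, and $Eh^2\le\varphi(0)^2$. Hence

$$
E\Big(\frac1{\mathcal L}\sum_\ell V_\ell\Big)^2=\Big(1-\frac1{\mathcal L}\Big)EU^2+\frac{EV_1^2}{\mathcal L}
\le\frac{\varphi(0)^2}m\Big(C_{n_2,m}+\frac{1-C_{n_2,m}}{\mathcal L}\Big).
$$

Minkowski's inequality and $\varphi(0)^2=1/(2\pi)$ complete the proof. ∎

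**Proof of Theorem 4.1.** By Theorem 3.1(a), Algorithm 1 matches every $w$ on every parameter set, because $v/32\le1/m\le\eta_n$. Theorem 3.1(b) and Proposition 3.1 give the upper bound when $\mathcal L\to\infty$.

For the lower bound, take any $(\omega,d)$ satisfying (A1) and (A2), and take $w$ from (A.2). Let $\mathcal T$ be any sequence of classifiers matching $w$ on $\Theta$. Fix $\delta\in(0,1/2)$, and set

$$
(u_1,a,b,u_2)=(\delta/2,\,\delta,\,2\delta,\,3\delta).
$$

Eventually $\mathcal M\subset\Theta$. Since $E_ug(u)=1-2E_u\bar\Pi$ and $|g(u)|\le1$, Lemmas A.1(b) and A.2(a) give

$$
E_u\{\mathbf 1_{\mathcal E}\,g(u)\}\ge\psi(u)-o(1),\qquad\text{uniformly in }u\in[a,b]. \tag{B.3}
$$

Apply Lemma A.2(b) with $R=3$. By Cauchy's estimate, on $\mathcal E$ we have $|g''|\le K$ on $[0,1]$, for a constant $K$ independent of $n_2$, $\delta$ and $\mathcal T$. As $g(0)=0$, it follows that $g'(u)\ge g(u)/u-K\delta$ on $[a,b]$. Also $\psi(u)/u\ge\varphi(\delta)$ there. Thus (B.3) yields

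$$
\liminf E_\rho\{\mathbf 1_{\mathcal E}\,g'(u)\}\ge\varphi(\delta)-K\delta.
$$

Suppose that $\limsup\mathcal I_n/m\le1/C$ for some $C>0$. Apply Lemma A.3(b), use $m\to\infty$, and then let $\delta\downarrow0$. We obtain

$$
\liminf2\pi m\,\mathcal G_n(m)\ge C. \tag{B.4}
$$

First choose $\omega\equiv1$ and $d^2=1/(m+1)$. Conditions (A1) and (A2) follow from (4.1), and

$$
\mathcal I_n\le(m+1)e^{t-t_0}\le e(m+1).
$$

So (B.4) holds with $C=1/e$.

If $f>0$, we may instead fix $t>0$ and choose $d^2=t/n_2$. Condition (A1) holds because $f<1$, and (A2) holds because $p\ge n_2^4$. Now

$$
\frac m{\mathcal I_n}\longrightarrow\frac{ft\,M'((1-f)t)}{M(t)-1}.
$$

As $t\downarrow0$, this tends to $f$ for $M(t)=e^t$, and to $2f(1-f)$ for $M(t)=\cosh t$. This proves the lower bound.

Finally, the maximum defining $\overline C(f)$ is attained at $k=1$ for $f\ge1/2$, and at $k=2$ for $1/3\le f\le1/2$. For $0<f<1/3$, the terms with $k=1,2$ are at most $4/9$, and those with $k\ge3$ are at most $(1-1/k)^{k-1}\le4/9$. ∎

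**Proof of Theorem 4.2.** Apply Appendix A with $\omega\equiv1$ and $d^2=c/(m+1)$, where $c\in(0,1]$ will be chosen below. Conditions (A1) and (A2) hold. Moreover, $d\to0$, $t-t_0\to c$ and $\mathcal I_n\le e(m+1)/c$. Part (a) follows from Lemma A.1(a).

For part (b), fix $[a,b]\subset(u_1,u_2)$. Inequality (B.3) holds for every classifier matching $w$ on $\mathcal M$. Since $M(t)/M'(t_0)\le e$, Lemma A.2(b) gives $|g''|\le K$ on $[0,b]$ for data in $\mathcal E$, with $K$ depending only on $b$. For $0<h<a$ and $u\in[a,b]$,

$$
g'(u)\ge\frac{g(u)-g(u-h)}h-Kh.
$$

By (B.3) and Lemma A.2(c),

$$
\begin{aligned}
\liminf E_\rho\{\mathbf 1_{\mathcal E}\,g'(u)\}
&\ge\min_{a\le u\le b}\frac{\psi(u)-\psi(e^{c/2}(u-h))}h-Kh\\
&\ge\varphi(b/2)-\frac{(e^{c/2}-1)b}h-Kh.
\end{aligned}
$$

Choose first $h$ and then $c$ small enough that the last expression is at least $\varphi(b/2)/2$. Lemma A.3(b) gives the result with $c_2=c\,\varphi(b/2)^2/(4e)$. ∎

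## APPENDIX C: REMAINING PROOFS

**Proof of Proposition 3.1.** Since $h$ has mean zero in its first argument, every term of its Hoeffding decomposition contains that argument. By symmetry,

$$
h(X_i;X_S)=\sum_{k=1}^{r+1}\ \sum_{A\subset S,\ |A|=k-1}h_k(X_i;X_A),\qquad
Eh^2=\sum_{k=1}^{r+1}\binom r{k-1}Eh_k^2,
$$

where $h_k$ has mean zero in each of its $k$ arguments. Let $\tilde h_k$ be its symmetrization over all $k$ arguments, so that $E\tilde h_k^2\le Eh_k^2$.

Choose $(i,S)$ uniformly subject to $|S|=r$ and $i\notin S$, and then choose a uniform $(k-1)$-subset $A$ of $S$. The pair $(i,A)$ is uniform subject to $i\notin A$. Therefore

$$
U=\sum_{k=1}^{r+1}\frac{\binom r{k-1}}{\binom Nk}\sum_{|B|=k}\tilde h_k(X_B).
$$

Terms indexed by different sets $B$ are orthogonal, so

$$
EU^2\le\sum_{k=1}^{r+1}\frac{\binom r{k-1}^2}{\binom Nk}Eh_k^2\le\frac{C_{N,m}}m\,Eh^2.
$$

For the limit, put $f_N=(m-1)/(N-1)$. Then

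$$
\frac{m\binom r{k-1}}{\binom Nk}=\frac{mk}N\cdot\frac{\binom r{k-1}}{\binom{N-1}{k-1}}\le\frac m{Nf_N}\,kf_N(1-f_N)^{k-1},
$$

and $m/(Nf_N)\to1$. If $f>0$, then $\overline C$ is continuous at $f$, being locally a maximum of finitely many polynomials. If $f=0$, use $kf_N(1-f_N)^{k-1}\le e^{f_N}\,kf_Ne^{-kf_N}\le e^{f_N-1}$. ∎
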